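# Optimal sample complexity of randomized benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized benchmarking estimates a small error rate $r$ despite unknown state-preparation and measurement errors. Harper, Hincks, Ferrie, Flammia and Wallman proved that $O(\epsilon^{-2}\log(1/r)\log[\delta^{-1}\log(1/r)])$ measurements give relative precision $\epsilon$ with probability $1-\delta$. We determine how many measurements are needed when no sequence may be longer than $K/r$. The answer has order $\epsilon^{-2}\log(1/\delta)+\log(1/r)\log(1/\delta)/\log K+\log\log(1/r)$. We also find its exact leading term as $\epsilon$, $\delta$, $r$ and $1/K$ tend to zero at arbitrary relative speeds. An adaptive ratio estimator attains this term, and no adaptive strategy improves on it. The three costs do not simply add, because measurements spent locating the decay can also calibrate its amplitude.

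## I. Introduction

Randomized benchmarking [1, 2] and its variants, called RB+ in Ref. [3], infer an error rate $r$ from the decay of a signal with the length of a random gate sequence. The informative lengths are of order $1/r$. An experiment must therefore find that scale, avoid running sequences far beyond it, and separate the decay from state-preparation and measurement (SPAM) errors.

The main theorem of Harper et al. [3] gives relative precision $O(\epsilon)$ with probability $1-\delta$, using lengths $O(1/r)$ and
$$
O\Bigl(\frac1{\epsilon^2}\log\frac1r\,\log\Bigl[\frac1\delta\log\frac1r\Bigr]\Bigr)\tag{1}
$$
measurements. Their ratio estimator has since been used to learn Pauli noise [4, 5].

Parts of the problem have been treated separately. References [6, 7] optimize the lengths for a given reference value or prior. Seif, Hafezi and Liu [8] locate a dephasing time in logarithmically many trials and then estimate it with $O(\epsilon^{-2}\log(1/\delta))$ more. For a noiseless signal $p^m$ and unrestricted lengths, the order $\log\log(1/r)+\epsilon^{-2}\log(1/\delta)$ is known from group testing [9, 10]; see also Ref. [11]. For noisy search alone, Gretta and Price [12] obtained the sharp constant in the model of Karp and Kleinberg [13].

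In this paper we solve the combined problem. If lengths must stay below $K/r$, where $K$ is at least a fixed constant and may be infinite, the optimal number of measurements is
$$
\Theta\Bigl(\frac{\log(1/\delta)}{\epsilon^2}+\frac{\log(1/r)\log(1/\delta)}{\log K}+\log\log\frac er\Bigr).\tag{2}
$$
For constant $K$, as in Ref. [3], this replaces (1) by $O\bigl([\epsilon^{-2}+\log(1/r)]\log(1/\delta)\bigr)$. Our main result is sharper. The optimum is $(1+o(1))M^*$, where $M^*$ is the value of the explicit minimization (7)–(8). Theorem 1 gives the estimator and Theorem 2 gives the converse.

The order of (2) at $K=\infty$ is what Refs. [9–13] lead one to expect. To our knowledge, the dependence on $K$, the exact leading term and the matching converse are new. The standard techniques behind them are credited where they are used.

Logarithms are natural from here on. We write $P_x$ for the Bernoulli law with mean $x$, and $d(x\|y)$ for the relative entropy of $P_x$ with respect to $P_y$.

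## II. RB+ protocol

We consider strategies of the following form.

1. Choose an integer length $m\ge0$, using earlier outcomes and private randomness.
2. Run a fresh random sequence of that length once and record a bit $Y$. Given the past,
$$
\Pr[Y=1]=q(m)=B+Ap^m.\tag{3}
$$
3. Return to step 1, or stop and report an estimate $\hat r$ of $r=1-p$.

The offset $B\in(0,1/2]$ and a margin $a\in(0,(1-B)/2)$ are known. The amplitude $A\in[a,1-B-a]$ and the rate $r\in(0,1/2]$ are unknown. We put $\lambda=-\ln p$, so that $r\le\lambda\le2r$. The number of measurements is $M$.

A strategy is *admissible* for $(\epsilon,\delta,K)$ if, for every allowed $(A,r)$, the following event has probability at least $1-\delta$: the strategy stops, $|\hat r-r|\le\epsilon r$, and no length above $K/r$ was requested.

Both methods of fixing the offset in Ref. [3] lead to (3), with $B=1/2$ or with $B=1/k$ for a $k$-outcome measurement. Our order-of-magnitude upper bounds also cover any outcome $X\in[-1,1]$ with mean $A'p^m$ for $m\ge m_0$. One outputs a bit with mean $1/2+X/4$ and counts lengths from $m_0$, which gives $B=1/2$ and $A=A'p^{m_0}/4$. This includes the setting of (1), whose constant likewise depends on the amplitude.

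Throughout, $C$ denotes a positive constant that depends only on $a$ and $B$ and may change from line to line. Constants in $O(\cdot)$ have the same dependence.

## III. Estimating the decay rate

Three kinds of measurement matter. Those with $\lambda m\approx0$ calibrate $A$, and those with $\lambda m=u$ of order one determine $\lambda$. Those with $\lambda m\gg1$ reveal only that the decay has already happened. Define
$$
v(u)=\frac{(B+Ae^{-u})(1-B-Ae^{-u})}{A^2e^{-2u}},\tag{4}
$$
and, for $x,y\ge0$,
$$
F_u(x,y)=\min_{c\in\mathbb R}\Bigl[\frac{xc^2}{v(0)}+\frac{y(u-c)^2}{v(u)}\Bigr]=\frac{u^2}{v(0)/x+v(u)/y},\tag{5}
$$
$$
I(x,y)=\min_{\rho\in[B,1-a]}\bigl[x\,d(A+B\|\rho)+y\,d(B\|\rho)\bigr].\tag{6}
$$
The function $F_u$ is the Fisher information about $\ln\lambda$ from measurements of the first two kinds, with $A$ unknown. The function $I$ is the Shannon information carried by measurements of the first and third kinds. For $E,S,H\ge0$, let
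$$
\Phi(E,S,H)=\min\bigl\{n_0+n_1+n_2:\ F_u(n_0,n_1)\ge E,\ \ n_0\ge S,\ \ I(n_0-S,n_2)\ge H\bigr\},\tag{7}
$$
where $n_0,n_1,n_2\ge0$ and $u>0$ are real. With $\ell=\ln(1/\delta)$, $L=\ln(1/r)$ and $D=d(A+B\|B)$, set
$$
M^*(r)=\Phi(E,S,H),\qquad E=\frac{2\ell}{\epsilon^2},\quad S=\frac{\ell L}{D\ln K},\quad H=\ln(1+L).\tag{8}
$$
We write $Z=E+S+H$.

Taken one at a time, the three requirements cost $VE$, $S$ and $H/\chi$, where
$$
V=\min_{u>0}\frac{\bigl(\sqrt{v(0)}+\sqrt{v(u)}\bigr)^2}{u^2},\qquad \chi=\max_{0\le\alpha\le1}I(\alpha,1-\alpha).
$$
For $B=1/2$ and vanishing SPAM error, $V\to6.18$ approximately, $D\to\ln2$ and $\chi\to\ln(5/4)$. The joint cost can be smaller than the sum. For example, $\Phi(E,S,0)=VE$ until $S$ exceeds the value of $n_0$ that is optimal for $(E,0,0)$.

The first lemma shows that one nonzero value of $u$ is enough. It uses the duality familiar from optimal design [14].

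**Lemma 1.** *Let $s\ge0$ and $E>0$, and let $\xi$ be a measure on $[0,\infty)$ of finite mass $|\xi|$. Suppose that*
$$
\frac{sc^2}{v(0)}+\int\frac{(u-c)^2}{v(u)}\,d\xi(u)\ge E\qquad\text{for all }c\in[0,1].\tag{9}
$$
*Then there are $n_0\ge s$, $n_1\ge0$ and $u\in[a/2,3]$ with $F_u(n_0,n_1)=E$ and $n_0+n_1\le s+|\xi|$.*

*Proof.* With $z=e^u$ we have $v=v_2z^2+v_1z-1$, where $v_2=B(1-B)/A^2>0$ and $v_1=(1-2B)/A\ge0$. Hence $v<v'\le2(v+1)$. In particular $v(u)\ge v(0)e^u$, and (4) gives $v(0)\ge a$.

Let $h(u)=u-2v/v'$. Its derivative has the sign of
$$
(2vv''-v'^2)/z^2=4v_2^2z^2+6v_2v_1z+v_1^2-8v_2-2v_1/z,
$$
which is strictly increasing in $z$. Also $h(0)<0$ and $h(u)>u-2$. So for each $c\ge0$ the equation $h(u)=c$ has a unique root $u_c$, which is continuous in $c$. It satisfies $a/2\le u_c-c<2$.

For $u>c$, the derivative of $(u-c)^2/v(u)$ has the sign of $c-h(u)$. The maximum $g(c)$ of this function on $[c,\infty)$ is therefore attained at $u_c$.

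We have $g(0)>0$ and $g(1)\le4e^{-3}/v(0)$. Thus there is a smallest $c_0\in(0,1)$ with $g(c_0)=c_0^2/v(0)$. Since $v$ increases, for $c\le c_0$ we have $(u-c)^2/v(u)\le g(c)$ for every $u\ge0$.

For $0<c\le c_0$ put
$$
n_0(c)=\frac{Ev(0)}{c\,u_c},\qquad n_1(c)=\frac{Ev(u_c)}{(u_c-c)u_c}.
$$
Substitution gives $F_{u_c}(n_0(c),n_1(c))=E$. Together with (9), it also gives
$$
n_0(c)\frac{c^2}{v(0)}+n_1(c)g(c)=E\le s\frac{c^2}{v(0)}+|\xi|g(c).
$$
If $s\le n_0(c_0)$, take $c=c_0$, where the two coefficients agree. Otherwise take $c<c_0$ with $n_0(c)=s$, which exists because $n_0(c)\to\infty$ as $c\to0$. In both cases $n_0+n_1\le s+|\xi|$. ∎

**Lemma 2.** *The minimum in (7) is attained with $u\in[a/2,3]$. The function $\Phi$ is nondecreasing, and $Z/C\le\Phi\le CZ$. Raising each argument by $\zeta$ raises $\Phi$ by at most $C\zeta$. Changing $A$ by at most $\eta$ within its range, with the arguments fixed, changes $\Phi$ by at most $C\eta Z$.*

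*Proof.* Both $F_u$ and $I$ are minima of linear forms with nonnegative coefficients. They are therefore nondecreasing, homogeneous and superadditive, and $\Phi$ is nondecreasing.

By (5), Lemma 1 applies to any feasible point, with $s=n_0$ and with $\xi$ a mass $n_1$ at $u$. So we may restrict $u$ to $[a/2,3]$; this is trivial if $E=0$. Compactness then gives a minimizer.

On this range $F_u(1,1)\ge1/C$ and $I(1,1)\ge1/C$. Adding $(\zeta+C\zeta,C\zeta,C\zeta)$ to $(n_0,n_1,n_2)$ therefore accommodates an increase of $\zeta$ in each argument. Starting from zero gives $\Phi\le CZ$. The bounds $F_u(x,y),I(x,y)\le C(x+y)$ and $n_0\ge S$ give $\Phi\ge Z/C$.

Finally, changing $A$ by $\eta$ changes $F_u$ and $I$ at a minimizer by at most $C\eta Z$. The same addition restores feasibility. ∎

## IV. Accelerated search

Attaining (7) requires a search that extracts the full information (6) while placing a prescribed fraction of its measurements on each side of the decay. We use posterior-quantile search [15, 16]. As in Ref. [12], frequently visited points are tested separately. A random shift will control the fractions.

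In this section and the next, $\eta$ is the reciprocal of an integer and is sufficiently small in terms of $a$ and $B$. Constants $C_\eta$ may also depend on $\eta$. We take $\epsilon$, $\delta$ and $1/K$ sufficiently small in terms of $\eta$. In particular $C_\eta\ell\le\eta E$ for each such constant that occurs. Put
$$
b_t=\lceil(\ell+\ln(t+1))/\eta\rceil .
$$
Any term $C_\eta b_t$ is at most $\eta t+C'_\eta\ell$.

If $\xi_i$ are martingale differences bounded by $C$, then with probability at least $1-2\delta^2$,
$$
\Bigl|\sum_{i\le t}\xi_i\Bigr|\le\eta t+C_\eta\ell\qquad\text{for all }t.\tag{10}
$$
This is the maximal inequality for the supermartingales $\exp(\pm\theta\sum_{i\le t}\xi_i-\theta^2C^2t/2)$, with $\theta=2\eta/C^2$.

Call a length $m$ *short* if $\lambda m\le\eta$, and *long* if $\lambda m\ge1/\eta$. Suppose we hold an estimate $\hat A\in[a,1-B-a]$ with $|\hat A-A|\le\eta$, and put $\hat q=B+\hat A$. Then $q(m)$ is within $2\eta$ of $\hat q$ for short lengths, and within $\eta$ of $B$ for long ones.

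A *ladder* is a family of lengths $(\mu_k)_{k\in\mathbb Z}$ with an unknown *edge* $k^*\ge0$, such that $\mu_k$ is short for $k<k^*$ and long for $k>k^*$.

**Algorithm 1.** Search of a ladder, given a distribution $\pi$ on $\{0,1,\dots\}$ and $\alpha\in(0,1)$.

Set $w:=\pi$ and $\rho:=B+\alpha\hat A$. In round $t=1,2,\dots$, do the following.

1. Let $k_t$ be the least $k\ge0$ such that the indices above $k$ carry at most a fraction $\alpha$ of the total weight. Measure $Y_t$ at length $\mu_{k_t}$.
2. Multiply $w(k)$ by $P_{\hat q}(Y_t)/P_\rho(Y_t)$ for $k>k_t$, by $P_B(Y_t)/P_\rho(Y_t)$ for $k<k_t$, and by $\eta$ for $k=k_t$.
3. If $k_t$ has been chosen at least $b_t/\eta$ times and has never been tested, test it by measuring $b_t$ times at each of $\mu_{k_t-1}$ and $\mu_{k_t+1}$. Return $k_t$ if the first mean is above $B+a/2$ and the second is below it.

Each test can be charged to the visits to its index. So the tests in the first $t$ rounds use at most $2\eta t$ measurements. Let $x_t$ count the rounds $i\le t$ with $k_i<k^*$.

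**Lemma 3.** *With probability at least $1-C\delta^2$, any returned index is within $1$ of $k^*$, and the following hold for every round $t$ that is reached. The edge has been chosen at most $b_t/\eta$ times, and*
$$
x_t\,d(\hat q\|\rho)+(t-x_t)\,d(B\|\rho)\le\ln\frac1{\pi(k^*)}+C\eta t+C_\eta\ell.\tag{11}
$$

*Proof.* By Hoeffding's inequality, a mean of $b_t$ measurements at a short or long length falls on the wrong side of $B+a/2$ with probability at most $e^{-a^2b_t/8}\le\delta^2/(t+1)^2$. Exclude these events. A test then accepts $k^*$ and rejects every index at distance at least $2$ from it. This proves the first two claims.

The indices above $k_t$ carry at most a fraction $\alpha$ of the weight, and those below carry at most $1-\alpha$. Since $\alpha P_{\hat q}+(1-\alpha)P_B=P_\rho$, the total weight after $t$ rounds is at most $(1+\eta)^t$. Hence $\ln w_t(k^*)\le\eta t$.

When $k_i\ne k^*$, the increment of $\ln w(k^*)$ is bounded by $C$. Its conditional mean is $d(\hat q\|\rho)+O(\eta)$ if $k_i<k^*$, and $d(B\|\rho)+O(\eta)$ if $k_i>k^*$. The remaining rounds number at most $b_t/\eta$, and each contributes $\ln\eta$. Now (10) gives (11). ∎

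**Lemma 4.** *Let $(\mu_k)$ have edge $j^*<n$. Draw $s$ uniformly from $\{0,\dots,n-1\}$, and run Algorithm 1 on $(\mu_{k-s})$ with $\pi$ uniform on $\{0,\dots,2n-1\}$. With probability at least $1-C\delta^2$, every round $t$ that is reached satisfies*
$$
|x_t-\alpha t|\le C\sqrt\eta\,t+C_\eta\ell.\tag{12}
$$

*Proof.* For the analysis, let the rounds continue after an index is returned. The indices $k_1,\dots,k_t$ and the weights $w_t$ are functions of the round outcomes $y=(y_1,\dots,y_t)$ alone. They do not otherwise depend on $s$.

Call $(s,y)$ *regular* if the edge $j^*+s$ is chosen at most $b_t/\eta$ times. Away from the edge, the true probability of $y_i$ is at most $e^{C\eta}P_\rho(y_i)$ times the factor applied to $w(j^*+s)$. At the edge, the same holds with $C/\eta$ in place of $e^{C\eta}$. For regular pairs, therefore,
$$
\Pr[y\mid s]\le e^{C\eta t+C_\eta\ell}\;2n\,w_t(j^*+s)\prod_iP_\rho(y_i).
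$$
Averaging over $s$ and using $\sum_kw_t(k)\le e^{\eta t}$, we obtain
$$
\Pr[y\text{ occurs and }(s,y)\text{ is regular}]\le e^{C\eta t+C_\eta\ell}\prod_iP_\rho(y_i).
$$

Under the product law, $|\sum_iy_i-\rho t|>\Delta$ has probability at most $2e^{-2\Delta^2/t}$. Take $\Delta=C'\sqrt\eta\,t+C'_\eta\ell$ with large enough constants. The true probability of a regular pair with this deviation is then at most $\delta^2\eta e^{-\eta t}$, and these bounds sum over $t$ to at most $\delta^2$.

By Lemma 3, we may assume that the pair is regular in every round that is reached. By (10), we may also assume that in these rounds $\sum_{i\le t}Y_i$ is within $C\eta t+C_\eta\ell$ of $Bt+\hat Ax_t$. Comparing with $\rho t=Bt+\hat A\alpha t$ proves (12). ∎

## V. Rigorous proof of the upper bound

The estimator first finds a safe maximum length, using sequential probability ratio tests [17]. It then locates the decay. Finally it takes a ratio as in Ref. [3], except that earlier short measurements are reused as the reference.

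**Algorithm 2.** Ratio estimator with reused calibration data.

1. Measure $\lceil\ell/\eta^2\rceil$ times at length $0$. Let $\hat A$ be the mean minus $B$, clipped to $[a,1-B-a]$.

2. If $K=\infty$, set $\hat S:=0$ and $m_{\max}:=\infty$. Otherwise put $\kappa:=\lfloor\eta^3K\rfloor$ and, for $j=1,2,\dots$, measure repeatedly at length $\kappa^j$.
   - Pass to level $j+1$ as soon as the sum of $\ln[P_{\hat q}(Y)/P_{B+\eta}(Y)]$ over level $j$ reaches $\ell+\ln4$.
   - If this has not happened after $b_j$ measurements, end the step. Set $m_{\max}:=\kappa^j/\eta^2$, and let $\hat S$ be the number of measurements in this step.

   From now on, replace every length above $m_{\max}$ by $m_{\max}$.

3. Run Algorithm 1 with $\alpha=1/2$ and $\pi(k)=1/[(k+1)(k+2)]$, on the ladder $\mu_k=\eta^{-2^{k+1}}$ for $k\ge0$ and $\mu_k=0$ for $k<0$. If it returns $k$, set $n:=2^{k+2}$, $\hat H:=\ln(2n)$ and $\hat Z:=E+\hat S+\hat H$.

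4. Let $(n_0,n_1,n_2,u)$ solve (7) for amplitude $\hat A$ and arguments $(E,\hat S,\hat H)$, with $u\in[a/2,3]$. Put
$$
\omega:=\eta^{1/4},\qquad x:=n_0-\hat S+\omega\hat Z,\qquad y:=n_2+\omega\hat Z.
$$
Run the search of Lemma 4 with $\alpha=x/(x+y)$, on the ladder $\mu_k=\eta^{-2k}$ for $k\ge0$ and $\mu_k=0$ for $k<0$. Let $j$ be the returned index minus the shift.

5. At each power of two $m\ge1$ in $[\eta^{4-2j},\eta^{-4-2j}]$, take the mean $\bar Y$ of $\lceil\ell/\eta^2\rceil$ measurements and put $f(m):=(\bar Y-B)/\hat A$. Choose an $m$ with $f(m)\in[1/3,2/3]$, and set $\tilde\lambda:=-m^{-1}\ln f(m)$.

6. Put $\Gamma:=1+(\eta+\tilde\lambda)/\sqrt\eta$. Round $u$ up to a multiple $u'$ of $\eta$. For $i=0,1$, round $\Gamma\min(n_i,E/\eta)$ up to a multiple $N_i$ of $\lceil\eta E\rceil$. Let $\tau$ be the element of $2^{\mathbb Z}$ in $[2\eta/\tilde\lambda,4\eta/\tilde\lambda)$.
   - Measure at length $0$ until the whole run contains at least $N_0$ measurements of length at most $\tau$. Let $\mathcal R$ index the first $N_0$ of them, with lengths $m_t$ and mean $\bar Y_0$.
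   - Measure $N_1$ times at $m_*:=\lceil u'/\tilde\lambda\rceil$, obtaining the mean $\bar Y_1$.

7. Return $\hat r:=1-e^{-\hat\lambda}$, where $\hat\lambda$ solves
$$
\frac1{N_0}\sum_{t\in\mathcal R}e^{\hat\lambda(m_*-m_t)}=\frac{\bar Y_0-B}{\bar Y_1-B}.\tag{13}
$$

If an instruction cannot be carried out, the algorithm returns an arbitrary value.

**Theorem 1.** *(i) There is a constant $K_0=K_0(a,B)$ such that, for all $\epsilon,\delta\in(0,1/2]$ and $K\in[K_0,\infty]$, Algorithm 2 with suitable parameters is admissible. For every allowed $(A,r)$, on the same event of probability $1-\delta$, it uses*
$$
M=O\Bigl(\frac{\ell}{\epsilon^2}+\frac{\ell L}{\ln K}+\ln(1+L)\Bigr)
$$
*measurements, whose lengths sum to $O\bigl([\ell/\epsilon^2+K(\ell+H)]/r\bigr)$.*

*(ii) For every $\gamma>0$ there are $\eta,\theta>0$ such that Algorithm 2 is admissible whenever $\epsilon,\delta,1/K\le\theta$. For every allowed $A$ and every $r\le\theta$, on the same event,*
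$$
M\le(1+\gamma)M^*(r).
$$

We analyze the steps in three lemmas.

**Lemma 5.** *Suppose that $|\hat A-A|\le\eta$ and $K<\infty$. With probability at least $1-\delta/4-C\delta^2$, the length $m_{\max}$ is long and at most $K/r$, and $\hat S\le S+C\eta Z$. On this event, at most $C\eta Z$ measurements of step 2 are not short, and the lengths in step 2 sum to at most $C_\eta K(\ell+H)/r$.*

*Proof.* Let $J$ be the number of short levels. Then $J\le L/\ln\kappa\le(1+\eta)L/\ln K$. Level $J+2$ is long, because $\kappa\ge\eta^{-2}$.

At a short level, the summands are bounded and have mean at least $D-C\eta\ge1/C$. The threshold is at most $2\eta b_j$. By Hoeffding's inequality, the step ends at a given short level $j$ with probability at most $e^{-b_j/C}\le\delta^2/(j+1)^2$.

At the first long level we have $q\le B+\eta$, so the exponential of the sum is a supermartingale. That level is passed with probability at most $\delta/4$.

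Outside these events, the step ends at a level $j\le J+2$ such that $\kappa^j$ is not short and $\kappa^{j-1}$ is not long. Therefore $1/\eta<\lambda m_{\max}<\kappa/\eta^3\le K$.

Suppose the short levels take $t$ measurements in total. Their summands add up to at most $J(\ell+C)$. By (10),
$$
t(D-C\eta)\le J(\ell+C)+C_\eta\ell,
$$
so $t\le S+C\eta Z$. The other levels take at most $2b_{J+2}\le C_\eta(\ell+J)$ measurements. This is at most $C\eta Z$, because $J\le CS/\ell$ and $\ell$ is large. The lengths sum to at most $2\kappa^jb_{J+2}$, and $J\le L$ gives the last claim. ∎

**Lemma 6.** *Suppose that $|\hat A-A|\le\eta$ and that $m_{\max}$ is long or infinite. With probability at least $1-C_\eta\delta^2$, the following hold.*

*(a) Steps 3 and 5 use at most $\eta H+C_\eta\ell$ measurements. Also $\hat H\le H+3$ and $|\tilde\lambda/\lambda-1|\le C\eta$.*

*(b) Step 4 uses at most $n_0-\hat S+n_2+C\omega\hat Z$ measurements, of which at most $n_2+C\omega\hat Z$ are not short. It also uses at most $C_\eta(\ell+H)$ measurements.*

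*Proof.* In both ladders, consecutive positive lengths have ratio at least $\eta^{-2}$. So the first length that is not short is an edge. Capping at $m_{\max}$ only replaces long lengths by long lengths.

*Step 3.* The edge satisfies $2^{k^*}\le1+L$. Both divergences in (11) are at least $a^2/2$, by Pinsker's inequality. The search therefore stops within $C\ln(2+H)+C_\eta\ell$ measurements, which is at most $\eta H+C'_\eta\ell$. Its output gives $2^{k^*}<n\le8(1+L)$. Hence $\hat H\le H+3$, and the edge $j^*$ of the second ladder satisfies $j^*\le2^{k^*}<n$.

*Step 4.* Put $T=x+y$, so that $T\le C\hat Z$ by Lemma 2. Let $\hat I$ denote (6) with amplitude $\hat A$. Superadditivity gives $\hat I(x,y)\ge\hat H+\omega\hat Z/C_1$ for a constant $C_1$. Inserting (12) into (11) shows that every round $t$ that is reached satisfies
$$
\frac tT\Bigl(\hat H+\frac{\omega\hat Z}{C_1}\Bigr)\le\hat H+C\omega^2t+C_\eta\ell.
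$$
For small $\omega$, the term $C\omega^2t$ can be absorbed on the left, which gives
$$
\frac tT\Bigl(\hat H+\frac{\omega\hat Z}{2C_1}\Bigr)\le\hat H+C_\eta\ell.
$$
It follows that $t\le C_\eta(\ell+H)$. Since $C_\eta\ell\le\eta\hat Z$, it also follows that $t\le T$. By (12), at most $y+C\omega\hat Z$ rounds use a length that is not short. The tests add at most $2\eta t$ measurements. This proves (b).

*Step 5.* We have $\eta<\lambda\eta^{-2j^*}\le1/\eta$ and $|j-j^*|\le1$. So the range in step 5 contains a power of two with $\lambda m\in(1/2,1]$, and at most $C_\eta$ powers of two in all. Except with probability $C_\eta\delta^2$, every $f(m)$ is within $C\eta$ of $e^{-\lambda m}$, whether or not $m$ is capped. Because $[e^{-1},e^{-1/2}]\subset(1/3,2/3)$, a suitable $m$ exists. Any suitable $m$ gives $|\tilde\lambda/\lambda-1|\le C\eta$. ∎

**Lemma 7.** *Let $\mathcal A$ be the event that step 6 is reached with $|\hat A-A|\le\eta$, $|\tilde\lambda/\lambda-1|\le C\eta$, and $m_{\max}$ long or infinite. Then $\Pr[\mathcal A,\ |\hat r-r|>\epsilon r]\le\delta/4$.*

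*Proof.* On $\mathcal A$ we have
$$
\eta\le\lambda\tau\le8\eta,\qquad u'-C\eta\le\lambda m_*\le u'+C\eta+\lambda\le4.
$$
In particular $m_*$ is not capped. Feasibility in (7) gives $N_i\ge E/C$. The tuple $(\tau,u',N_0,N_1)$ lies in a nonrandom set of at most $C_\eta$ elements. Since $\ln v$ is Lipschitz in $u$ and $A$, feasibility also gives
$$
\frac{v(0)}{N_0}+\frac{v(\lambda m_*)}{N_1}\le\frac{1+C(\eta+\tilde\lambda)}{\Gamma}\,\frac{u'^2}E\le\Bigl(1-\tfrac34\sqrt\eta\Bigr)\frac{u'^2}E.\tag{14}
$$
Define
$$
e_0=\frac1{AN_0}\sum_{t\in\mathcal R}\bigl(Y_t-q(m_t)\bigr),\qquad e_1=\frac{e^{\lambda m_*}}A\bigl(\bar Y_1-q(m_*)\bigr).
$$

The tuple depends on the reused data, so we fix one of its possible values. Give weight $1/(AN_0)$ to the first $N_0$ measurements of length at most $\tau$. Give weight $e^{\lambda m_*}/(AN_1)$ to the final measurements if $\mathcal A$ holds and this tuple was selected. These weights are predictable.

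When $\mathcal A$ holds and the tuple is selected, each of $e_0$, $e_1$ and $e_0-e_1$ is thus the final value of a martingale with increments bounded by $C/E$. Each reference outcome has conditional variance at most $(1+C\eta)A^2v(0)$. By (14), the conditional variances of each martingale sum to at most $\Sigma=(1-\sqrt\eta/2)u'^2/E$.

Freedman's inequality [18] states that a martingale starting at zero, with increments bounded by $b$, reaches $z$ while its conditional variances sum to at most $\Sigma$ with probability at most $\exp[-z^2/(2\Sigma+2bz)]$. Take $z=(1-\sqrt\eta/8)u'\epsilon$. Since $E\epsilon^2=2\ell$, the bound is at most $\delta^{1+\sqrt\eta/8}$. Taking a union over tuples and signs, we find that on $\mathcal A$ all of $|e_0|$, $|e_1|$ and $|e_0-e_1|$ are at most $z$, except with probability $C_\eta\delta^{1+\sqrt\eta/8}\le\delta/4$.

Let $\phi(\hat\lambda)$ be the logarithm of the left side of (13), and let $\beta=N_0^{-1}\sum_{t\in\mathcal R}e^{-\lambda m_t}\in[1-8\eta,1]$. Then (13) reads
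$$
\phi(\hat\lambda)-\phi(\lambda)=\ln(1+e_0/\beta)-\ln(1+e_1).
$$
The right side is at most $z+C\eta\epsilon$ in absolute value. Everywhere on the real line, $\phi'\ge m_*-\tau\ge(1-C\eta)u'/\lambda$. So (13) has a unique solution, and $|\hat\lambda-\lambda|\le\epsilon\lambda$. The function $1-e^{-x}$ is increasing, concave and zero at the origin, so $|\hat r-r|\le\epsilon r$. ∎

*Proof of Theorem 1.* Step 1 gives $|\hat A-A|\le\eta$ except with probability $2\delta^2$. The conclusions of Lemmas 5–7 therefore hold together except with probability $\delta/2+C_\eta\delta^2\le\delta$. This proves admissibility.

On this event $\hat Z\le2Z$, and Lemma 2 gives $n_0+n_1+n_2\le M^*+C\eta Z$. Steps 1–5 use at most $n_0+n_2+C\omega Z$ measurements. At most $n_2+C\omega Z$ of them are not short, and every short length is at most $\tau$. Once the reference set is complete, the run therefore contains at most $\max(n_0,N_0)+n_2+C\omega Z$ measurements. Since $N_i\le\Gamma n_i+2\eta E$,
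$$
M\le\Gamma(M^*+C\eta Z)+C\omega Z.
$$
If $r\le\eta$, then $\Gamma\le1+C\sqrt\eta$, and so $M\le(1+C\eta^{1/4})M^*$. This proves (ii).

For (i), fix $\eta$ in terms of $a$ and $B$, and reduce $\epsilon$ and $\delta$ by constant factors if necessary. Then $\Gamma=O(1)$ for all $r\le1/2$, so $M=O(Z)$. By Lemmas 5 and 6, the lengths in steps 1–5 sum to $O(K(\ell+H)/r)$. Step 6 adds $N_1m_*=O(E/r)$. ∎

## VI. Rigorous proof of optimality

A strategy can be fast at one particular rate by guessing it. The converse must therefore allow a small set of exceptional rates.

**Theorem 2.** *Fix $A\in(a,1-B-a)$ and $\gamma>0$. There is $\theta>0$ such that the following holds whenever $\epsilon,\delta,1/K,r_0\le\theta$. Put $L=\ln(1/r_0)$, and draw $\ln(1/r)$ uniformly from $[L-L/\ln L,\,L]$. Then every admissible strategy satisfies*
$$
\Pr\bigl[M\ge(1-\gamma)M^*(r_0)\bigr]\ge1-\gamma.
$$

Since $M^*(r_0)\ge M^*(r)$, this matches Theorem 1(ii). A strategy admissible for $K$ is also admissible for $\max(K,1/\theta)$. So the order (2) is necessary for every $K\ge2$ once $\epsilon$, $\delta$ and $r_0$ are small.

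The bound is not an artifact of recording a single bit. Take a register of dimension $1/B$ with depolarizing preparation noise and depolarizing gate noise. After any $m$ unitary gates on a pure input, the state is a mixture of the ideal output and the maximally mixed state on its orthogonal complement. The weights are $q(m)$ and $1-q(m)$. Any final measurement can thus be simulated from $Y$, and Theorem 2 covers all such experiments.

For the proof, take any sequence of admissible strategies with $\epsilon,\delta,1/K,r_0\to0$. In this section $E$, $S$, $H$, $Z$ and $M^*$ are evaluated at $r_0$. Note that $Z\to\infty$ and $\ell=o(Z)$.

Put $T=\lceil M^*\rceil=O(Z)$. Let $\mathcal G$ be the event that the strategy stops with $M\le T$ and $|\hat r-r|\le\epsilon r$. We write $X\gtrsim X'$ if $\Pr[\mathcal G,\ X<X'-\zeta Z]\to0$ for every fixed $\zeta>0$.

Let $u_t=\lambda m_t$. Call a measurement *low* if $u_t<1/L$, *high* if $u_t>L$, and *matched* otherwise.

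We include the private randomness in the history, so that the history determines the next action. We use two standard facts, conditionally on $r$. First, let $\Lambda_t$ be the log-likelihood ratio of the true law to another law $Q$. If $\sigma\le T$ is a stopping time and the event $\mathcal F$ is determined at time $\sigma$, then
$$
\Pr[\mathcal F,\ \Lambda_\sigma\le s]\le e^sQ(\mathcal F).\tag{15}
$$
Second, by Kolmogorov's maximal inequality, a martingale with $T$ increments of size $O(b)$ stays within $O(b\sqrt Z)$ of its starting point, in probability.

The next three lemmas adapt the change-of-measure arguments of estimation [19], change-point detection [20] and channel coding [21]. Each one constrains the measurements of a single run, and this allows the constraints to be combined.

**Lemma 8.** $\displaystyle\min_{0\le c\le1}\sum_{t\le M}\frac{(u_t-c)^2}{v(u_t)}\gtrsim E.$

*Proof.* Fix $c$, and consider the alternatives $\lambda_\pm=\lambda e^{\pm\epsilon'}$ and $A_\pm=Ae^{\pm c\epsilon'}$. Because $r\to0$, we can choose $\epsilon'=(1+o(1))\epsilon$ such that $(1+\epsilon)r_-<r<(1-\epsilon)r_+$. Both alternatives are eventually allowed.

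An estimate $\hat r\le r$ is wrong for $r_+$, and an estimate $\hat r\ge r$ is wrong for $r_-$. By (15) and admissibility, $\max_\pm\Lambda_M^\pm\ge\ell-\sqrt\ell$ on $\mathcal G$, except with probability $2e^{-\sqrt\ell}$.

Uniformly in $u=\lambda m\ge0$, we have $q_\pm-q=\pm\epsilon'Ae^{-u}(c-u)+O(\epsilon^2)$. The increments of $\Lambda^\pm$ are therefore $O(\epsilon)$, with conditional means
$$
\frac{\epsilon'^2}2\,\frac{(u_t-c)^2}{v(u_t)}+O(\epsilon^3).
$$
Sum these and divide by $\epsilon'^2/2$. The remainders contribute $O(\epsilon Z)$, and the fluctuation is $O(\sqrt Z/\epsilon)$ in probability. Both are $o(Z)$, because $\epsilon^{-2}=E/(2\ell)$. This proves the claim for fixed $c$. The sum is $O(Z)$-Lipschitz in $c$ on $\mathcal G$, so a finite grid gives the claim for the minimum. ∎

For finite $K$, put $w=\ln K+\sqrt{\ln K}$ and $J=\lfloor(L-2L/\ln L)/w\rfloor$. For $K=\infty$, put $J=0$. Let $\sigma_0=0$. For $1\le j\le J$, let $\sigma_j$ be the number of measurements completed when the strategy first requests a length above $e^{jw}$ or stops, truncated at $T$. These stopping rules do not depend on $r$. The first $\sigma_J$ measurements have $u_t\le2e^{-L/\ln L}$, so they are low.

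**Lemma 9.** $\sigma_J\gtrsim S$.

*Proof.* We have $J\ell/D=S-o(Z)$ and $J=o(Z)$, so we may assume that $J\ge1$. For $1\le j\le J$, consider the alternative with amplitude $A$ and rate $r_j=Ke^{-jw}$. It satisfies $Kr\le r_j\le1/2$. Let $\Lambda^j$ be the corresponding log-likelihood ratio.

Let $\mathcal F_j$ be the event that, at time $\sigma_j$, the strategy requests a length above $K/r_j=e^{jw}$ or reports an estimate that is wrong for $r_j$. This event contains $\mathcal G$, and it has probability at most $\delta$ under the alternative. Integrating (15) gives
$$
\mathbb E\bigl[(\ell-\Lambda^j_{\sigma_j})_+\mathbf 1_{\mathcal G}\bigr]\le\int_0^\infty e^{\ell-s}\delta\,ds=1.
$$
By Markov's inequality, $\sum_j\Lambda^j_{\sigma_j}\gtrsim J\ell$.

We now group this sum by measurement. Measurement $t$ contributes to the terms with $t\le\sigma_j$. Let $i$ be the least such $j$, so that $m_t\le e^{iw}$. The contribution to term $i$ is bounded. Its conditional mean is $d(q\|q_i)\le D$, because $B\le q_i\le q\le A+B$.

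For $j>i$ we have $|q-q_j|\le2r_jm_t\le2Ke^{-(j-i)w}$. All these terms together therefore receive $O(e^{-\sqrt{\ln K}})=o(1)$.

Each measurement thus adds a bounded amount, with conditional mean at most $D+o(1)$. It follows that $D\sigma_J\gtrsim J\ell$. ∎

Let $\sigma\ge\sigma_J$ be the number of measurements completed when the strategy first requests a matched length or stops, truncated at $T$. Let $x$ and $y$ count the low and high measurements with $\sigma_J<t\le\sigma$.

**Lemma 10.** $I(x,y)\gtrsim H$.

*Proof.* Fix $\rho\in[B,1-a]$. Let $Q$ be the law under which the first $\sigma_J$ outcomes are drawn from $P_{A+B}$ and all later outcomes from $P_\rho$. It does not depend on $r$.

Let $\mathcal F_r$ be the event that, at time $\sigma$, the strategy requests a matched length or reports an estimate that is correct for $r$. It contains $\mathcal G$. A single request or estimate can meet this condition only for values of $\ln(1/r)$ in an interval of length $2\ln L$. At most $T+1$ actions are involved, so the average of $Q(\mathcal F_r)$ over $r$ is at most $2(T+1)(\ln L)^2/L$. By (15),
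$$
\Pr\bigl[\mathcal G,\ \Lambda_\sigma\le H-\sqrt Z\bigr]=O\bigl(Z^3e^{-\sqrt Z}\bigr)\to0.
$$

The increments of $\Lambda$ are bounded. Up to time $\sigma_J$ their conditional means are $o(1)$. After that, the means are $d(A+B\|\rho)+o(1)$ for low measurements and $d(B\|\rho)+o(1)$ for high ones. Hence
$$
x\,d(A+B\|\rho)+y\,d(B\|\rho)\gtrsim H.
$$
The left side is $O(Z)$-Lipschitz in $\rho$, so a finite grid completes the proof. ∎

*Proof of Theorem 2.* On $\mathcal G$, let $M_0$, $M_1$ and $M_2$ count the low, matched and high measurements. Then $M_0\ge\sigma_J+x$ and $M_2\ge y$.

In Lemma 8, replace $u_t$ by $0$ in the low terms and drop the high terms. This changes the sum by $o(Z)$, uniformly in $c$. So (9) holds with $s=M_0$, with $\xi$ the counting measure of the matched $u_t$, and with a right side $E'\ge0$ such that $E'\gtrsim E$.

Lemma 1 now gives $n_0\ge M_0$, $n_1$ and $u$ with $F_u(n_0,n_1)\ge E'$ and $n_0+n_1\le M_0+M_1$. If $E'=0$, take $n_0=M_0$ and $n_1=0$ instead. The point $(n_0,n_1,M_2,u)$ is feasible in (7) for the arguments $(E',\sigma_J,I(x,y))$. By Lemmas 2, 9 and 10,
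$$
M\ge\Phi\bigl(E',\sigma_J,I(x,y)\bigr)\gtrsim\Phi(E,S,H)=M^*.
$$
Since $M^*\ge Z/C$, we obtain $\Pr[M<(1-\gamma)M^*]\le\delta+o(1)\to0$. The sequence of parameters and strategies was arbitrary, so the required $\theta$ exists. ∎

## VII. Conclusion

Within the single-exponential model, the number of measurements needed for multiplicative precision is $(1+o(1))M^*$. The precision term carries no factor of $\log(1/r)$. The remaining dependence on $r$ is set by the allowed sequence length. It is $\log(1/r)\log(1/\delta)$ when lengths must be $O(1/r)$, and it falls to $\log\log(1/r)$ when they are unrestricted.

The exact leading term is an asymptotic statement, and we have not optimized $K_0$ or the speed of convergence. For fixed $K$ or fixed $\delta$, the best constant remains open. The converse requires $B>0$, and both theorems assume that (3) holds, so they do not address drift or non-Markovian noise.
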